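# A Counting Proof of the Characterisation of Valid Generalisation from Approximate Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal H$ be a class of $[0,1]$-valued functions. Anthony, Bartlett, Ishai and Shawe-Taylor showed that three properties of $\mathcal H$ are equivalent: valid generalisation of all real targets from approximate interpolation, finite band-dimension at every scale, and finite pseudo-dimension. We give a short proof that uses no external theorem. It consists of one counting inequality, proved by induction and applied three times. The argument improves the constants in their comparison of the two dimensions, and gives sample length bounds of the same order as theirs.

## 1 Introduction and Definitions

In the pac model of learning, the Vapnik-Chervonenkis dimension determines whether every $\{0,1\}$-valued hypothesis that fits a long random sample can be trusted away from the sample [6, 16]. Anthony, Bartlett, Ishai and Shawe-Taylor [2] settled the corresponding question for real-valued hypotheses that fit the sample to within a given tolerance. This paper gives a simpler proof of their main theorem.

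### 1.1 The problem

Throughout, $\mathcal H$ is a non-empty class of functions from a set $X$ to $[0,1]$. Fix a target $t:X\to\mathbb R$, a probability distribution $\mathcal P$ on $X$, a tolerance $\eta>0$, and $\epsilon,\delta\in(0,1)$. A function $h$ *errs at* $x$ if $|h(x)-t(x)|\ge\eta$. A sample $\mathbf x\in X^m$ is *unreliable* if some $h\in\mathcal H$ errs at no point of $\mathbf x$, and yet errs on a set of $\mathcal P$-measure at least $\epsilon$. The length $m$ is *sufficient* for $(\eta,\epsilon,\delta)$ if, whatever $t$ and $\mathcal P$ are, the unreliable samples have $\mathcal P^m$-measure at most $\delta$.

**Definition 1** *The class $\mathcal H$* validly generalises $\mathbb R^X$ from approximate interpolation *if, for each $\eta>0$ and $\epsilon,\delta\in(0,1)$, every large enough $m$ is sufficient for $(\eta,\epsilon,\delta)$.*

As in [2], we make the customary assumption that the events considered are measurable.

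### 1.2 Relation to earlier work

The proof in [2], which is the only one we know of, rests on two quoted theorems. The first is the pac bound of Blumer *et al.* [6]. The second is a theorem of Ben-David *et al.* [5] comparing the $\Psi$-dimensions of classes with finite range. To apply the latter, the authors introduce two discretisations of $\mathcal H$, develop a theory of admissible sequences and interval distinguishers, and pass through the Natarajan dimension. We need neither theorem, none of this apparatus, and no tail inequality. We keep from [2] the intermediate quantity called $D(\eta)$ below, and the idea of a perturbed grid of spacing $2\eta$.

Our other ingredients also have precedents. Lemma 3 is a form of the lemma of Sauer, Shelah, and Vapnik and Chervonenkis [13, 15, 16], and the induction is the usual one. Proposition 4 is, apart from constants, a case of [2, Theorem 3]. Its proof varies the second-sample method of [6, 10, 16] by asking that *every* additional point be an error. Samples of unequal lengths were used in [11, 14], and moments of an error probability are computed by symmetry, in a similar spirit, in [7].

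In Proposition 5, the replacement of finite-valued functions by their graphs follows Natarajan [12]. The description of a band by two thresholds is an instance of Dudley's argument for Boolean combinations [8]. Attias, Hanneke and Ramaswami [4, Lemma C.1] likewise use Sauer's lemma to bound the graph dimension by the pseudo-dimension.

Related problems, governed by other dimensions, arise if one allows a larger tolerance off the sample than on it [1], or requires exact interpolation [3].

## 2 The Dimensions and the Main Result

A family $\mathcal F$ of sets *shatters* a finite set $T$ if each subset of $T$ equals $T\cap F$ for some $F\in\mathcal F$. The supremum of the sizes of such $T$ is $\mathrm{VCdim}(\mathcal F)$.

Points $x_1,\dots,x_n$ of $X$ are *pseudo-shattered*, with *levels* $r_1,\dots,r_n\in\mathbb R$, if there are functions $h_{\mathbf b}\in\mathcal H$, indexed by $\mathbf b\in\{0,1\}^n$, such that
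$$h_{\mathbf b}(x_i)>r_i\ \text{ when } b_i=1,\qquad h_{\mathbf b}(x_i)<r_i\ \text{ when } b_i=0. \tag{1}$$
The supremum of such $n$ is the *pseudo-dimension* $\mathrm{Pdim}(\mathcal H)$.

Points $(x_1,y_1),\dots,(x_n,y_n)$ of $X\times\mathbb R$ are *$\eta$-band-shattered* if there are functions $h_{\mathbf b}\in\mathcal H$, indexed in the same way, such that
$$|h_{\mathbf b}(x_i)-y_i|<\eta\iff b_i=1. \tag{2}$$
The supremum of such $n$ is the *band-dimension* $\mathrm{Bdim}_{\mathcal H}(\eta)$. We write $D(\eta)$ for the supremum when the $x_i$ must also be distinct, so that $D(\eta)\le\mathrm{Bdim}_{\mathcal H}(\eta)$. (In [2] this is denoted $\mathrm d^*_{\mathcal H,\mathbb R^X}(\eta)$.)

The result to be proved is [2, Theorem 2].

**Theorem 2** *For a class $\mathcal H$ of functions from $X$ to $[0,1]$, each of these statements implies the other two.*

- *$\mathcal H$ validly generalises $\mathbb R^X$ from approximate interpolation.*
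- *$\mathrm{Bdim}_{\mathcal H}(\eta)<\infty$ for every $\eta\in(0,1)$.*
- *$\mathrm{Pdim}(\mathcal H)<\infty$.*

Section 3 shows that $D$ governs generalisation. Section 4 compares the dimensions and completes the proof.

## 3 Characterising by Counting

We begin with the inequality on which the whole argument depends.

**Lemma 3** *Let $k,n\ge1$ and $d\ge0$ be integers. Let $\mathcal F$ be a non-empty family of subsets of a set $Z$, where $|Z|\le kn$ and $\mathrm{VCdim}(\mathcal F)\le d$. Then*
$$|\mathcal F|\le(3k)^d\,2^{n/2}.$$
*In particular, if $|\mathcal F|=2^n$ then $n\le 2d\log_2(3k)$.*

**Proof:** Put $a=3k$. We show by induction on $|Z|$, for all $d$ at once, that $|\mathcal F|\le a^d(1+1/a)^{|Z|}$. This is enough, because $(1+1/a)^{kn}\le e^{n/3}\le2^{n/2}$.

If $Z$ is empty then $|\mathcal F|=1$. Otherwise, choose $z\in Z$ and set
$$\mathcal F_0=\{F\setminus\{z\}:F\in\mathcal F\},\qquad \mathcal F_1=\{F\in\mathcal F:z\notin F,\ F\cup\{z\}\in\mathcal F\}.$$
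Then $\mathrm{VCdim}(\mathcal F_0)\le d$. If $\mathcal F_1$ shatters $T$ then $\mathcal F$ shatters $T\cup\{z\}$, so either $\mathcal F_1$ is empty or $0\le\mathrm{VCdim}(\mathcal F_1)\le d-1$. Hence
$$|\mathcal F|=|\mathcal F_0|+|\mathcal F_1|\le(a^d+a^{d-1})(1+1/a)^{|Z|-1}=a^d(1+1/a)^{|Z|}.\qquad\square$$

We apply the lemma first to the patterns of errors on a sample.

**Proposition 4** *Let $\eta>0$.*

*(a) If $D(\eta)=\infty$, then no length is sufficient for $(\eta,\frac12,\frac12)$.*

*(b) If $D(\eta)=d<\infty$ and $\epsilon,\delta\in(0,1)$, then every $m\ge(k-1)n$ is sufficient for $(\eta,\epsilon,\delta)$, where*
$$k=\lceil2/\epsilon\rceil,\qquad n=\lceil 2d\log_2(3k)+2\log_2(1/\delta)\rceil.$$

**Proof:** (a) Given $m\ge1$, take $2m$ points $(x_i,y_i)$ that are $\eta$-band-shattered, with the $x_i$ distinct. Choose $t$ with $t(x_i)=y_i$, and let $\mathcal P$ be uniform on the $x_i$. A sample of length $m$ from these points omits at least half of them, and some $h\in\mathcal H$ errs at all the omitted points and at none of the sampled ones. So the sample is unreliable with probability $1$.

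(b) Initial segments of unreliable samples are unreliable, so we may take $m=(k-1)n$. Fix $t$ and $\mathcal P$, and let $p$ be the probability that a sample of length $m$ is unreliable. Draw $x_1,\dots,x_{kn}$ independently from $\mathcal P$, and consider the random family
$$\mathcal F=\bigl\{\{i: h\text{ errs at }x_i\}:h\in\mathcal H\bigr\}$$
of subsets of $\{1,\dots,kn\}$. If $\mathcal F$ shatters $I$, then the $x_i$ with $i\in I$ are distinct, and the corresponding points $(x_i,t(x_i))$ are $\eta$-band-shattered. Thus $\mathrm{VCdim}(\mathcal F)\le d$.

By symmetry, every $n$-element set of indices belongs to $\mathcal F$ with the same probability $q$. Lemma 3 bounds the expected number of such sets in $\mathcal F$, giving
$$q\,k^n\le q\binom{kn}{n}\le(3k)^d\,2^{n/2}.$$

Now fix an unreliable $(x_1,\dots,x_m)$, and a function $h$ that shows it to be unreliable. With probability at least $\epsilon^n$, this $h$ errs at all $n$ remaining points, and then $\{m+1,\dots,kn\}\in\mathcal F$. Integrating over $(x_1,\dots,x_m)$ gives $q\ge p\,\epsilon^n$. Since $k\epsilon\ge2$, we conclude that
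$$p\le\frac{(3k)^d\,2^{n/2}}{(k\epsilon)^n}\le(3k)^d\,2^{-n/2}\le\delta.\qquad\square$$

## 4 Comparing the Dimensions

Whether a value in $[0,1]$ lies above a given level can be decided by testing boundedly many bands. Whether it lies in a given band can be decided by testing two levels. Lemma 3 turns each of these observations into an inequality, in which infinite values are allowed.

**Proposition 5** *Let $\eta>0$ and $k=\lceil 1/(2\eta)\rceil+1$. Then*

*(a) $\mathrm{Pdim}(\mathcal H)\le2\log_2(3k)\,D(\eta)$;*

*(b) $\mathrm{Bdim}_{\mathcal H}(\eta)\le2\log_2(6)\,\mathrm{Pdim}(\mathcal H)$.*

**Proof:** (a) Take $n\ge1$ and $x_i,r_i,h_{\mathbf b}$ satisfying (1). These are finitely many strict inequalities. After moving each $r_i$ slightly, we may therefore suppose that no value $h_{\mathbf b}(x_i)$ lies on the grid $r_i+2\eta\mathbb Z$. This grid cuts the line into disjoint open intervals of length $2\eta$, at most $k$ of which meet $[0,1]$. Let $Y_i$ be the set of midpoints of those that do, and put
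$$Z=\{(x_i,y):1\le i\le n,\ y\in Y_i\},\qquad F_{\mathbf b}=\{(x,y)\in Z:|h_{\mathbf b}(x)-y|<\eta\}.$$
For each $i$, the set $F_{\mathbf b}$ contains exactly one point $(x_i,y)$, and $y>r_i$ if and only if $b_i=1$. So the $2^n$ sets $F_{\mathbf b}$ are distinct. As $|Z|\le kn$, Lemma 3 shows that they shatter a set $T$ with $n\le2|T|\log_2(3k)$.

By the definition of the $F_{\mathbf b}$, the set $T$ is $\eta$-band-shattered. It is contained in some $F_{\mathbf b}$, so its points have distinct first coordinates. Hence $|T|\le D(\eta)$.

(b) Take $n\ge1$ and $x_i,y_i,h_{\mathbf b}$ satisfying (2). Choose $\gamma<\eta$ larger than each of the finitely many numbers $|h_{\mathbf b}(x_i)-y_i|$ with $b_i=1$, and put
$$Z=\{(x_i,y_i\pm\gamma):1\le i\le n\},\qquad F_{\mathbf b}=\{(x,r)\in Z:h_{\mathbf b}(x)>r\}.$$
Then $b_i=1$ if and only if $F_{\mathbf b}$ contains $(x_i,y_i-\gamma)$ but not $(x_i,y_i+\gamma)$. So the $2^n$ sets $F_{\mathbf b}$ are distinct. As $|Z|\le2n$, Lemma 3 shows that they shatter a set $T$ with $n\le2|T|\log_26$.

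The points of $T$ have distinct first coordinates: if $(x,r),(x,r')\in Z$ and $r<r'$, then no $F_{\mathbf b}$ contains the second point without the first. By the choice of $\gamma$, we never have $h_{\mathbf b}(x)=r$ with $(x,r)\in Z$. So the first coordinates of $T$ are pseudo-shattered, with the second coordinates as levels. Hence $|T|\le\mathrm{Pdim}(\mathcal H)$. $\square$

**Proof of Theorem 2:** If $\mathrm{Pdim}(\mathcal H)$ is finite, Proposition 5(b) gives $D(\eta)\le\mathrm{Bdim}_{\mathcal H}(\eta)<\infty$ for every $\eta>0$. By Proposition 4(b), all three statements hold.

If $\mathrm{Pdim}(\mathcal H)$ is infinite, Proposition 5(a) gives $\mathrm{Bdim}_{\mathcal H}(\eta)\ge D(\eta)=\infty$ for every $\eta>0$. By Proposition 4(a), all three statements fail. $\square$

## 5 The Sample Length

This section is not needed for Theorem 2. It shows that the shorter argument also yields the quantitative results. The lower bound uses the distribution of Ehrenfeucht *et al.* [9], as does [2].

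**Corollary 6** *Suppose that $2\le d=D(\eta)<\infty$ and $\epsilon,\delta\in(0,\frac14]$. For an absolute constant $c$, every length*
$$m\ge\frac c\epsilon\left(d\ln\frac1\epsilon+\ln\frac1\delta\right)$$
*is sufficient for $(\eta,\epsilon,\delta)$, while every sufficient length satisfies*
$$m\ge\max\left(\frac{d-1}{8\epsilon},\ \frac1{4\epsilon}\ln\frac1\delta\right).$$

**Proof:** The first assertion follows from Proposition 4(b). For the second, take $d$ points $(x_i,y_i)$ that are $\eta$-band-shattered, with the $x_i$ distinct, and let $t(x_i)=y_i$. Give mass $1-2\epsilon$ to $x_1$ and mass $2\epsilon/(d-1)$ to each other $x_i$. As in Proposition 4(a), a sample is unreliable if the points it omits have total mass at least $\epsilon$.

The expected number of sample terms different from $x_1$ is $2\epsilon m$. If $m\le(d-1)/(8\epsilon)$, Markov's inequality shows that with probability at least $\frac12>\delta$ there are at most $(d-1)/2$ such terms, and then the sample is unreliable. Also, the sample $(x_1,\dots,x_1)$ is unreliable and has probability $(1-2\epsilon)^m\ge e^{-4\epsilon m}$, so sufficiency requires $e^{-4\epsilon m}\le\delta$. $\square$

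A number within $\eta$ of two values is within $\eta$ of every value between them. So no first coordinate occurs three times in a band-shattered set, and
$$\tfrac12\mathrm{Bdim}_{\mathcal H}(\eta)\le D(\eta)\le\mathrm{Bdim}_{\mathcal H}(\eta),$$
as observed in [2, Proposition 4]. Substituting these inequalities, or those of Proposition 5, into Corollary 6 gives the bounds of [2, Theorems 5 and 14] in the stated range, up to constant factors.

## 6 Conclusions

The characterisation follows from one inequality, applied to patterns of errors, of bands and of thresholds. Boundedness of $\mathcal H$ is used only to count the intervals in Proposition 5(a).

The direct argument also gives better comparisons between the dimensions. The results of [2] bound $\mathrm{Bdim}_{\mathcal H}(\eta)$ by $15\,\mathrm{Pdim}(\mathcal H)$, and Proposition 5 replaces $15$ by $2\log_26<5.2$. In the other direction, it replaces the factor $4.67\log_2(2k)$ by $2\log_2(3k)$, where $k=\lceil1/(2\eta)\rceil+1$. The example in [2, Theorem 13] shows that logarithmic growth in $1/\eta$ is unavoidable here.

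The framework of [2] has a further use, in classifying the $\Psi$-dimensions that characterise valid generalisation [2, Theorem 15]. We have not considered that separate question.

## References

[1] Anthony, M. and Bartlett, P.L. (2000). Function learning from interpolation. *Combinatorics, Probability and Computing*, 9(3): 213–225.

[2] Anthony, M., Bartlett, P.L., Ishai, Y. and Shawe-Taylor, J. (1996). Valid generalisation from approximate interpolation. *Combinatorics, Probability and Computing*, 5(3): 191–214.

[3] Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. and Velegkas, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.

[4] Attias, I., Hanneke, S. and Ramaswami, A. (2024). Sample compression scheme reductions. arXiv:2410.13012.

[5] Ben-David, S., Cesa-Bianchi, N., Haussler, D. and Long, P.M. (1995). Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 50: 74–86.

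[6] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4): 929–965.

[7] Campi, M.C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3): 1211–1230.

[8] Dudley, R.M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6(6): 899–929.

[9] Ehrenfeucht, A., Haussler, D., Kearns, M. and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82: 247–261.

[10] Haussler, D. and Welzl, E. (1987). $\epsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2: 127–151.

[11] Komlós, J., Pach, J. and Woeginger, G. (1992). Almost tight bounds for $\epsilon$-nets. *Discrete and Computational Geometry*, 7: 163–173.

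[12] Natarajan, B.K. (1989). On learning sets and functions. *Machine Learning*, 4: 67–97.

[13] Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13: 145–147.

[14] Shawe-Taylor, J., Anthony, M. and Biggs, N.L. (1993). Bounding sample size with the Vapnik-Chervonenkis dimension. *Discrete Applied Mathematics*, 42: 65–73.

[15] Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41: 247–261.

[16] Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2): 264–280.
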